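# When Is Copula Stability Robust to the Propensity Score?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Reweighting and doubly-robust estimators of the quantile treatment effect on the treated (QTT) require a copula to be stable over time in the pooled treated group. The propensity score determines who is in that group, so this requirement restricts the propensity score. I characterize the outcome processes for which it does not. Apart from an explicit local independence exception, the copula is stable for an open set of propensity scores if and only if changes and levels evolve through monotone maps that do not depend on the covariates. Otherwise, the set of propensity scores that preserve stability is nowhere dense. The proof rests on a result of separate interest, which determines exactly when two bivariate distributions can be recovered, up to common monotone rescalings, from the copulas of their mixtures. The condition can be refuted using two pre-treatment periods. When it holds, the QTT has a doubly-robust estimator that needs overlap on only part of the covariate space. When the copula is stable only conditional on covariates, a known propensity score does not improve the worst-case error over bounds that use no copula assumption.

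## 1 Introduction

A doubly-robust difference-in-differences estimator treats the propensity score as a nuisance. For the average effect on the treated this is justified: conditional parallel trends is a statement about outcomes given covariates and treatment status, and it remains true whatever the propensity score is.

The QTT needs a further assumption. Callaway and Li (2019) require that the copula between the change in the untreated outcome and its lagged level be constant over time for the treated. This can be imposed within covariate values or after pooling over them. Miller (2022) states the conditional version, but builds a doubly-robust estimator on the formula for the pooled version. The pooled copula depends nonlinearly on the covariate mix of the treated, and so on the propensity score. For which outcome processes can the propensity score still be left unrestricted?

In this paper I answer that question with a necessary and sufficient condition, which I call *rank stability*. It says that the joint distribution of the covariates and the pooled ranks of the change and the level is constant over time. Sufficiency is easy. Necessity is the main result. The difficulty is that each propensity score produces its own marginal distributions, and the copula discards them, so there is no common scale on which to compare covariate groups. I show that the way the copula moves under reweighting reveals that scale. The proof requires a joint density but no smoothness, support, or parametric conditions.

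I then draw three consequences. First, rank stability fails in additive models with covariate-specific trends, which are a leading reason for using covariates. It also fails whenever a lagged outcome is a covariate. Second, when it holds, the QTT can be estimated doubly robustly without inverse probability weights, even if some treated units have no comparable controls. Finally, under the conditional version alone no estimator is uniformly consistent, even in a design with a known propensity score. I calculate the minimax error exactly.

### 1.1 Literature Review

The estimand is from Callaway and Li (2019), and its doubly-robust form is from Miller (2022). The distinction between conditional and pooled copula stability is due to Callaway and Li, who give a separate identification result for each. They supply sufficient conditions and examples, rather than a characterization of when pooling is harmless.

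The closest work in aim is Ghanem, Sant'Anna, and Wüthrich (2026). Their Theorem 3.1 shows that parallel trends holds for every selection mechanism based on a given information set exactly when the untreated trend is mean independent of that information. Roth and Sant'Anna (2023) ask a related invariance question about functional form. I take the form of my question from these papers. Their restrictions are linear in the relevant distributions, whereas copula stability is not.

The condition that I obtain resembles the changes-in-changes model of Athey and Imbens (2006), applied across covariate values. Ghanem, Kédagni, and Mourifié (2023) show that, for continuous outcomes, changes-in-changes is equivalent to stability of the copula between the outcome and the group label. The copulas studied here do not contain the label. The work lies in showing that they determine its relation to the outcomes anyway.

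Several tools are borrowed. Lemma 1 adapts the projection argument of Rényi (1952), and Lemma 3 uses a diagonal expansion in the sense of Lancaster (1958). The estimating equation in Section 3 is a form of g-estimation (Robins, Mark, and Newey, 1992) with the overlap weights of Li, Morgan, and Zaslavsky (2018). Section 5 applies the mixing device of Robins and Ritov (1997). The benchmark there is the bound of Makarov (1982), which Fan and Yu (2012) applied to difference-in-differences.

### 1.2 Structure of the Paper

Section 2 gives the assumptions and the characterization. Section 3 constructs the estimator, and Section 4 gives its rate of convergence. Section 5 contains the impossibility result, Section 6 works through an example, and Section 7 concludes. All proofs are in the appendices.

## 2 Assumptions and Setting

### 2.1 Setting

There are three periods, $t-2$, $t-1$, and $t$. Units with $D=1$ are treated in period $t$ only. The researcher observes $D$, covariates $X$, the untreated outcomes $Y_{t-2}=Y_{0t-2}$ and $Y_{t-1}=Y_{0t-1}$, and $Y_t=DY_{1t}+(1-D)Y_{0t}$. Let $p(x)=P(D=1|X=x)$, and write $P_1$ and $E_1$ for probability and expectation given $D=1$. The target is

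$$QTT(\tau)=F^{-1}_{Y_{1t}|D=1}(\tau)-F^{-1}_{Y_{0t}|D=1}(\tau).$$

For $s\in\{t-1,t\}$, let $Z_s=(\Delta Y_{0s},Y_{0s-1})$, with pooled ranks

$$U_s=F_{\Delta Y_{0s}|D=1}(\Delta Y_{0s}),\qquad V_s=F_{Y_{0s-1}|D=1}(Y_{0s-1}).$$

*Pooled copula stability* says that $Z_t$ and $Z_{t-1}$ have the same copula given $D=1$. *Conditional copula stability* says that they have the same copula given $D=1$ and $X$. Define

$$S=F^{-1}_{\Delta Y_{0t}|D=1}\circ F_{\Delta Y_{t-1}|D=1},\qquad T=F^{-1}_{Y_{t-1}|D=1}\circ F_{Y_{t-2}|D=1}.$$

The reweighting estimator of Callaway and Li and the estimator of Miller both rely on the formula

$$F_{Y_{0t}|D=1}(y)=P_1\big(S(\Delta Y_{t-1})+T(Y_{t-2})\le y\big),\tag{1}$$

which holds under pooled copula stability.

To vary the propensity score, I hold fixed the distribution of $X$ and the distribution of the outcomes given $(X,D)$. Let $\mathcal B$ be the space of bounded measurable functions of $x$ with the supremum norm, and let $\mathcal W=\{\omega\in\mathcal B:\inf\omega>0\}$. Replacing $p$ by a propensity score proportional to $p\omega$ changes the treated distribution to

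$$dP_1^\omega=\frac{\omega(X)}{E_1[\omega(X)]}\,dP_1 .$$

Every $\omega\in\mathcal W$ arises in this way, through $p\omega/\sup\omega$. The same change occurs when a researcher weights observations by a covariate, such as county population. Let $C_s^\omega$ be the copula of $Z_s$ under $P_1^\omega$. I call $\omega$ *stable* if $C_t^\omega=C_{t-1}^\omega$.

### 2.2 Identification Assumptions

**Assumption ID.1.** $P(D=1)>0$ and $\Delta Y_{0t}\perp\!\!\!\perp D\,|\,X$.

This is conditional distributional parallel trends. Like conditional copula stability, it is unaffected by the choice of $\omega$.

**Assumption ID.2.** Given $D=1$, the pair $(Y_{t-1},Y_{t-2})$ has a joint density, and $\Delta Y_{0t}$ has a continuous cdf.

It follows that the copulas are unique and that the pre-treatment copula is absolutely continuous. The covariates may be discrete or continuous, and of any dimension.

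**Assumption ID.3.** Under $P_1$, there is no nonempty open interval $I\subset(0,1)$ such that

$$U_{t-1}\perp\!\!\!\perp (V_{t-1},X)\ \big|\ V_{t-1}\in I\qquad\text{or}\qquad V_{t-1}\perp\!\!\!\perp (U_{t-1},X)\ \big|\ U_{t-1}\in I .$$

The first case is a range of levels over which the outcome is a random walk whose step is unrelated to the covariates. The second is its mirror image. The assumption involves only observed variables. It holds, for example, whenever the pre-treatment copula has a nonconstant real-analytic density on the open unit square.

### 2.3 Identification

**Theorem 1.** *Under Assumptions ID.2 and ID.3, the following are equivalent.*

*(a) Every $\omega\in\mathcal W$ is stable.*

*(b) Every $\omega$ in some nonempty open subset of $\mathcal W$ is stable.*

*(c) (Rank stability) $(X,U_t,V_t)$ and $(X,U_{t-1},V_{t-1})$ have the same distribution under $P_1$.*

*(d) $(X,\Delta Y_{0t},Y_{t-1})$ and $(X,S(\Delta Y_{t-1}),T(Y_{t-2}))$ have the same distribution under $P_1$.*

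*If these fail, the stable weights are closed and nowhere dense in $\mathcal W$. Moreover, there are $h\in\mathcal W$ and an integer $d$ such that every line $\{\omega+wh:w\in\mathbb R\}$ contains at most $d$ stable weights.*

Conditional copula stability allows each covariate value its own pair of monotone maps from one period to the next. Part (d) says that pooling is robust only when a single pair serves all covariate values.

Assumption ID.3 cannot be dropped. Let $X,\varepsilon,\Delta Y_{t-1},\Delta Y_{0t}$ be independent standard normals, and let $Y_{t-2}=X+\varepsilon$. Both copulas are the independence copula for every $\omega$. Yet (c) fails, because the correlation between $X$ and the level falls from $1/\sqrt2$ to $1/\sqrt3$.

The main step is a theorem about mixtures. Define a *tilt* to be a pair $(\mu,\nu)$, where $\mu$ is an absolutely continuous probability measure on $[0,1]^2$ with uniform margins, and $d\nu=r\,d\mu$ for a bounded $r$ with $\int r\,d\mu=0$. Call $w$ *admissible* if $|w|\sup|r|<1$, and let $C_w$ be the copula of $\mu_w=\mu+w\nu$. The nondegenerate mixtures of any two absolutely continuous bivariate distributions take this form once each coordinate is replaced by its rank in the equal mixture.

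A tilt has an *idle strip* if there are a nonempty open interval $I\subset(0,1)$ and a probability measure $\lambda$ such that, on $I\times[0,1]$, each of $\mu$ and $\nu$ is the product of a measure on $I$ with $\lambda$. The same property with the coordinates exchanged also counts.

**Theorem 2.** *A tilt $(\mu,\nu)$ has no idle strip if and only if it has the following property: every tilt $(\tilde\mu,\tilde\nu)$ with $\tilde C_w=C_w$ for infinitely many $w$ admissible for both is equal to $(\mu,\nu)$.*

The argument runs as follows. The first margin of $\mu_w$ is $a+w\alpha(a)$ for some function $\alpha$, so varying $w$ projects the graph of $\alpha$ in different directions. Equality of the copulas implies that certain generalized functions carried by the graphs of $\alpha$ and $\tilde\alpha$ have the same projections. They must therefore vanish wherever the graphs separate. This reduces the problem to rectangles on which all conditional moments are polynomials, and a geometric argument forces independence on those rectangles.

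Different copulas can give the same distribution for one particular sum, so the failure of pooled stability does not immediately imply the failure of (1). The next result shows that such cancellation is exceptional. For $\sigma>0$, consider the model in which $\Delta Y_{0t}$ is replaced by $\sigma\Delta Y_{0t}$ for every unit. This preserves ID.1–ID.3, both versions of copula stability, and rank stability.

**Corollary 1.** *Suppose ID.1–ID.3 hold and both coordinates of $Z_t$ have moment generating functions that are finite near zero under $P_1$. If rank stability holds, then formula (1) is correct for every $\omega$ and $\sigma$. If it fails, then for each $\omega$ in an open dense subset of $\mathcal W$, and for all but finitely many $\sigma$, formula (1) gives the wrong QTT on an interval of quantiles.*

Two familiar specifications are covered by the following result.

**Corollary 2.** *Suppose ID.2 holds.*

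*(i) Let $Y_{0s}=g_s(X)+e_s$, where $(e_t,e_{t-1})$ and $(e_{t-1},e_{t-2})$ have the same everywhere positive density given $X$ and $D=1$. Then conditional copula stability holds. Rank stability holds if and only if $g_t(X)-g_{t-1}(X)$ and $g_{t-1}(X)-g_{t-2}(X)$ are $P_1$-almost surely constant.*

*(ii) If $Y_{t-1}$ or $Y_{t-2}$ is a function of $X$, then rank stability fails.*

Rank stability can be checked against the data. It implies that $(X,V_t)$ and $(X,V_{t-1})$ have the same distribution, which involves only the treated units in the two pre-treatment periods. Under conditional copula stability, Sklar's theorem shows that rank stability is equivalent to this restriction together with the same restriction on $(X,U_t)$ and $(X,U_{t-1})$. The latter is identified under ID.1 and overlap.

Nothing in Theorem 1 requires $X$ to be observed. If units select on an information set $X$ and independent noise, then the treated distribution is the population distribution reweighted by a function of $X$. Taking the population as the baseline, the theorem is the copula counterpart of the characterization in Ghanem, Sant'Anna, and Wüthrich (2026).

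## 3 Estimation

Under rank stability the map $S$ is the same in every covariate subpopulation, so it can be learned wherever controls are available. Let $H(y|x)=P(\Delta Y_{0t}\le y|X=x)$. For a working propensity score $\pi(x)\in[0,1]$ and a working cdf $\tilde H(y|x)$, define

$$N_t(y)=E\big[(1-D)\pi(X)\mathbb 1\{\Delta Y_t\le y\}+(D-\pi(X))\tilde H(y|X)\big],$$

$$N_{t-1}(\delta)=E\big[D(1-\pi(X))\mathbb 1\{\Delta Y_{t-1}\le\delta\}\big].$$

**Proposition 1.** *Suppose ID.1, ID.2, and rank stability hold. If $0<F_{\Delta Y_{t-1}|D=1}(\delta)<1$ and $y=S(\delta)$, then*

$$N_t(y)-N_{t-1}(\delta)=E\big[(p(X)-\pi(X))(\tilde H(y|X)-H(y|X))\big].\tag{2}$$

The right side is zero if either working model is correct, and nothing is divided by $1-\pi(X)$.

Let $\hat\pi\in[0,1]$ and the conditional cdf $\hat H$ be fitted on an independent part of the sample. Let $\hat N_t$ and $\hat N_{t-1}$ be the corresponding sample averages over the remaining $n$ observations. Set

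$$\hat S(\delta)=\inf\{y:\hat N_t(y)\ge\hat N_{t-1}(\delta)\},\qquad \hat T=\hat F^{-1}_{Y_{t-1}|D=1}\circ\hat F_{Y_{t-2}|D=1},$$

where $\hat F$ denotes an empirical cdf and infinite values of $\hat S$ are allowed. The estimator $\widehat{QTT}(\tau)$ is the sample $\tau$-quantile of $Y_{it}$ among the treated, minus that of $\hat S(\Delta Y_{it-1})+\hat T(Y_{it-2})$.

## 4 Asymptotic Properties

**Assumption NP.1.** The observations are i.i.d. Under $P_1$, each of $\Delta Y_{0t}$ and $Y_{t-1}$ is supported on a compact interval, on which its density is bounded above and away from zero. Each of $Y_{0t}$ and $Y_{1t}$ has a density bounded away from zero near its $\tau$-quantile.

**Assumption NP.2.** There are $\epsilon>0$ and a set $\mathcal X_0$ with $P_1(X\in\mathcal X_0)>0$ such that $\hat\pi\le1-\epsilon$ on $\mathcal X_0$. The density of $\Delta Y_{0t}$ given $D=1$ and $X\in\mathcal X_0$ is at least $\epsilon$ throughout the interval in NP.1.

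**Theorem 3.** *Suppose ID.1, ID.2, NP.1, NP.2, and rank stability hold. Suppose also that, for some $r_n\to0$,*

$$\sup_y\Big|\int(p(x)-\hat\pi(x))\big(\hat H(y|x)-H(y|x)\big)\,dF_X(x)\Big|=O_p(r_n).$$

*Then $\widehat{QTT}(\tau)-QTT(\tau)=O_p(n^{-1/2}+r_n)$.*

By the Cauchy–Schwarz inequality, the displayed term is at most the product of the two $L_2$ errors. The estimator is therefore consistent if either nuisance estimator is consistent in $L_2$ (uniformly in $y$ for $\hat H$), and it is root-$n$ consistent if the product is $O_p(n^{-1/2})$. Outside $\mathcal X_0$ the propensity score may equal one. Pooled copula stability alone does not identify the QTT in that case, since it leaves the size of $\Delta Y_{0t}$ undetermined for those units.

## 5 The Limits of Conditional Copula Stability

When rank stability fails, one might keep conditional copula stability and look for a different doubly-robust estimator. A natural requirement is that it work uniformly over outcome models when the propensity score is known, as doubly-robust estimators of the average effect do for bounded outcomes. No estimator meets this requirement.

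Fix absolutely continuous distributions $Q_0$ and $Q_1$ on $\mathbb R^3$ with bounded support. Let $\mathcal M$ consist of all models in which:

- $X$ is uniform on $[0,1]$ and $p(x)=1/2$;
- ID.1 and conditional copula stability hold;
- $(Y_{t-2},Y_{t-1},Y_t)$ has distribution $Q_0$ among the controls and $Q_1$ among the treated.

Let $F$ be the distribution of $\Delta Y_t$ under $Q_0$, and let $G$ be that of $Y_{t-1}$ under $Q_1$. Let $\underline q(\tau)$ and $\overline q(\tau)$ be the infimum and supremum of the $\tau$-quantile of the sum over all couplings of $F$ and $G$. These are the Makarov bounds, which use no copula assumption.

**Theorem 4.** *For every sample size $n$ and every $\tau\in(0,1)$,*

$$\inf_{\hat\theta}\ \sup_{\mathcal M}\ E\,\big|\hat\theta-QTT(\tau)\big|=\frac{\overline q(\tau)-\underline q(\tau)}2,$$

*where the infimum is over all estimators based on $n$ i.i.d. observations.*

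The QTT is identified in each model in $\mathcal M$ whose conditional distributions are continuous, and the theorem does not rule out pointwise consistency. It says that any uniform guarantee must restrict how the outcome distributions vary with $X$. Knowledge of the propensity score cannot substitute for such a restriction.

## 6 An Example

Let $X,\eta,v_{t-2},v_{t-1},v_t$ be independent standard normals, and let

$$Y_{0s}=b_sX+\eta+v_s,\qquad (b_{t-2},b_{t-1},b_t)=(0,1,2).$$

Assign treatment at random, and let it have no effect. Assumptions ID.1–ID.3 and conditional copula stability hold.

Here $S(\delta)=\delta$ and $T(y)=\sqrt{3/2}\,y$. Formula (1) gives a centered normal distribution with variance $6-\sqrt6$, while the true variance is $6$. With both nuisance functions known, the reported effect is

$$\Big(\sqrt6-\sqrt{6-\sqrt6}\Big)\Phi^{-1}(\tau),$$

which is about $0.72$ at $\tau=0.9$. Corollaries 1 and 2 show that failure is typical for this outcome process. It is also visible before treatment, since the correlation between $X$ and the level rises from $0$ to $1/\sqrt3$.

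Normal variables do not satisfy the lower bounds on densities in Miller (2022), but Theorem 4 supplies examples that do. Take $(Y_{t-2},Y_{t-1})$ uniform on the hexagon $\{|y|,|y'|,|y'-y|\le1\}$, with an independent uniform observed change in period $t$. The right side of (1) is constant over $\mathcal M$, and the left side is not. The first part of Miller's Theorem 1 therefore needs the pooled assumption in place of the stated conditional one. The doubly-robust formula for $F_{\Delta Y_{0t}|D=1}$ in that theorem is unaffected.

## 7 Conclusion

I have characterized when pooled copula stability leaves the propensity score unrestricted. Outside the local independence cases excluded by ID.3, this happens exactly when covariate groups keep their positions in the joint distribution of ranks. A researcher who finds those positions moving before treatment has evidence that pooled stability can hold only for exceptional propensity scores. A researcher who accepts rank stability can dispense with full overlap.

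The result does not say that pooled stability is impossible without rank stability. It may hold at the actual propensity score, or along a parametric family inside the exceptional set. I also do not know whether "infinitely many" in Theorem 2 can be replaced by a universal finite number.

# Appendices

## A Lemmas on the Copulas of Mixtures

For a tilt $(\mu,\nu)$, let $\alpha(a)=\nu([0,a]\times[0,1])$ and $\beta(b)=\nu([0,1]\times[0,b])$. These functions are Lipschitz and vanish at $0$ and $1$. For admissible $w$, the marginal cdfs of $\mu_w$ are the increasing homeomorphisms

$$F_w(a)=a+w\alpha(a),\qquad G_w(b)=b+w\beta(b),$$

and

$$C_w(F_w(a),G_w(b))=\mu_w([0,a]\times[0,b]).\tag{3}$$

Tildes denote the same objects for a second tilt. **Throughout this appendix, $C_w=\tilde C_w$ for all $w$ in an admissible interval $(-\epsilon,\epsilon)$**, and $w$ is restricted to that interval. Let $\Gamma$ and $\tilde\Gamma$ be the graphs of $\alpha$ and $\tilde\alpha$. Each lemma also holds with the coordinates or the tilts exchanged.

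**Lemma 1.** *Let $m_j$ and $\tilde m_j$, $j=0,\dots,k$, be finite signed measures on $[0,1]$. Suppose that, for every $w$, the image of $\sum_jw^jm_j$ under $F_w$ equals the image of $\sum_jw^j\tilde m_j$ under $\tilde F_w$. For smooth $\varphi(a,z)$ on $\mathbb R^2$, define*

$$L(\varphi)=\sum_{j=0}^k\int(\partial_a^{k-j}\partial_z^j\varphi)(a,\alpha(a))\,m_j(da).$$

*Then $L(\varphi)=0$ whenever $\varphi$ vanishes on a neighborhood of $\Gamma\cap\tilde\Gamma$.*

*Proof.* Define $\tilde L$ in the same way from $\tilde\alpha$ and the $\tilde m_j$. For $\varphi(a,z)=g(a+wz)$,

$$L(\varphi)=\int g^{(k)}(F_w(a))\sum_jw^jm_j(da),\tag{4}$$

so $L(\varphi)=\tilde L(\varphi)$. The functions $(a+wz)^n$, with $n\ge0$ and $|w|<\epsilon$, span all polynomials in $(a,z)$. Polynomials approximate any smooth function, together with its derivatives up to order $k$, uniformly on compact sets. Hence $L=\tilde L$.

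If $\varphi$ vanishes near $\Gamma\cap\tilde\Gamma$, then the compact sets $\Gamma\cap\operatorname{supp}\varphi$ and $\tilde\Gamma$ are disjoint. Choose a smooth $\psi$ equal to one near the first set and zero near the second. Then $L(\varphi)=L(\psi\varphi)=\tilde L(\psi\varphi)=0$. □

**Lemma 2.** *Let $I$ be a connected component of the open set $\{\alpha\ne\tilde\alpha\}$. If $\beta(b)=\tilde\beta(b)$, there is a number $\lambda(b)$, not depending on $w$, such that*

$$\mu_w(da\times[0,b])=\lambda(b)\,dF_w(a)\quad\text{on }I.\tag{5}$$

*Proof.* Let $m_0=\mu(\cdot\times[0,b])$ and $m_1=\nu(\cdot\times[0,b])$. By (3), the image of $m_0+wm_1$ under $F_w$ has distribution function $C_w(\cdot,G_w(b))$. Since $G_w(b)=\tilde G_w(b)$, the second tilt gives the same image. Lemma 1 therefore applies with $k=1$.

Let $\chi$ be smooth with compact support in $I$. Taking $\varphi=\chi(a)$ gives $\int\chi'\,dm_0=0$, so $m_0=\lambda(b)\,da$ on $I$ for some constant $\lambda(b)$. Taking $\varphi=z\chi(a)$ gives

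$$\lambda(b)\int\chi'\alpha\,da+\int\chi\,dm_1=0.$$

Integration by parts yields $m_1=\lambda(b)\,d\alpha$ on $I$. □

**Lemma 3.** *Suppose $\alpha\ne\tilde\alpha$ and $\beta\ne\tilde\beta$ at every point of $(0,1)$. Then $C_w(u,v)=uv$ for all $w$, and either $\alpha\equiv0$ or $\beta\equiv0$.*

*Proof.* **Step 1: conditional moments are polynomials.** Let $(U,V)\sim C_w$ and $e_{n,w}(u)=E[V^n|U=u]$. The measure $\int_bG_w(b)^n\mu_w(da,db)$ is a polynomial in $w$ of degree at most $n+1$. Its image under $F_w$ is $e_{n,w}(u)\,du$, and the same holds for the second tilt. Apply Lemma 1 with $k=n+1$. By (4),

$$L\big(g(a+wz)\big)=\int_0^1g^{(n+1)}(u)\,e_{n,w}(u)\,du.\tag{6}$$

Here $\Gamma\cap\tilde\Gamma=\{(0,0),(1,0)\}$. Thus (6) is zero for every smooth $g$ with compact support in $(0,1)$, so $e_{n,w}$ is almost everywhere a polynomial of degree at most $n$.

Let $\rho_n(w)$ be its coefficient on $u^n$. Take a smooth $g$ equal to zero near $0$ and one near $1$. Integrating by parts $n$ times shows that (6) equals $(-1)^nn!\,\rho_n(w)$. The function $g(a+wz)-g(a)$ vanishes near $\Gamma\cap\tilde\Gamma$, so Lemma 1 gives $\rho_n(w)=\rho_n(0)=:\rho_n$.

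**Step 2: the copula does not depend on $w$.** Let $\ell_n$ be the orthonormal Legendre polynomials on $[0,1]$. By Step 1, $E[\ell_j(U)\ell_n(V)]$ equals zero for $j>n$ and equals $\rho_n$ for $j=n$. Step 1 with the coordinates exchanged shows that it is also zero for $j<n$. All moments of $C_w$ are therefore free of $w$. Hence $C_w=C$, the cdf of $\mu$, and

$$E[\ell_n(V)|U]=\rho_n\ell_n(U).\tag{7}$$

By (3), for all $a$ and $b$,

$$w\mapsto C\big(a+w\alpha(a),\,b+w\beta(b)\big)\ \text{ is affine}.\tag{8}$$

The same is true of the second tilt. At least one of $\alpha$ and $\tilde\alpha$ is not identically zero. In proving that $C(u,v)=uv$, I may exchange the tilts and change their signs, so in Steps 3 and 4 I assume $M=\max\alpha>0$.

**Step 3: a restriction on where $\mu$ puts mass.** Define the continuous functions

$$A_u(w)=\alpha(F_w^{-1}(u)),\qquad B_v(w)=\beta(G_w^{-1}(v)).$$

If $A_u(w)=0$ for one $w$, then $F_w^{-1}(u)=u$ and $\alpha(u)=0$. Thus $A_u$ vanishes identically if $\alpha(u)=0$, and vanishes nowhere otherwise. The same holds for $B_v$.

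I claim that $A_u$ and $B_v$ are linearly dependent for $\mu$-almost every $(u,v)$. Since $C$ is Lipschitz and $\mu$ is absolutely continuous, it suffices to consider an interior point at which $C$ is differentiable and which is a Lebesgue point of the density, with positive value.

By (8), for each $w$ the function $C$ is affine along the segment

$$\{(u,v)+s(A_u(w),B_v(w)):|w+s|<\epsilon\}.$$

It therefore agrees on this segment with its tangent plane at $(u,v)$. Suppose $A_u$ and $B_v$ are linearly independent. Then neither vanishes, and $B_v/A_u$ is continuous and nonconstant on some compact interval of $w$. The corresponding segments cover an open sector of positive radius with vertex $(u,v)$. The function $C$ is affine on this sector, so the sector has $\mu$-measure zero. This is impossible at a Lebesgue point with positive density, which proves the claim.

**Step 4: independence.** Let $a^*$ be the smallest maximizer of $\alpha$, and let $O=\{a^*+wM:|w|<\epsilon\}$. If $u=a^*+w_0M\in O$, then $A_u$ is positive and attains its maximum $M$ at $w_0$. For $w>w_0$, we have $F_w^{-1}(u)<a^*$ and hence $A_u(w)<M$. So $w_0$ is the largest maximizer of $A_u$, and no two of the functions $A_u$, $u\in O$, are proportional.

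Consequently, for each $v$ with $\beta(v)\ne0$, at most one $u\in O$ makes $A_u$ and $B_v$ linearly dependent. Step 3, Fubini's theorem, and absolute continuity give

$$\mu\big(O\times\{\beta\ne0\}\big)=0.$$

Now fix any $v$, and let $v_0$ be the largest zero of $\beta$ in $[0,v]$. By the last display, $C(\cdot,v)-C(\cdot,v_0)$ is constant on $O$. By (8) at $(a^*,v_0)$, the function $C(\cdot,v_0)$ is affine on $O$. Thus $C(\cdot,v)$ is affine on $O$ for every $v$, which means that $U$ and $V$ are independent given $U\in O$.

By (7), $\rho_n\ell_n$ is constant on $O$, so $\rho_n=0$ for $n\ge1$. All moments of $C$ are then those of the independence copula, and $C(u,v)=uv$. Finally, return to the original tilt. The coefficient on $w^2$ in (8) is $\alpha(a)\beta(b)$, and it must vanish for all $a$ and $b$. □

## B Proofs of the Results in the Main Text

### Proof of Theorem 2

Suppose that $(\tilde\mu,\tilde\nu)\ne(\mu,\nu)$ and that $C_w=\tilde C_w$ for infinitely many $w$. I show that $(\mu,\nu)$ has an idle strip.

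The moments

$$\int u^jv^k\,dC_w=\int F_w(a)^jG_w(b)^k\,d\mu_w$$

are polynomials in $w$. Hence $C_w=\tilde C_w$ for all $w$ admissible for both tilts, and Appendix A applies. Taking $w=0$ gives $\mu=\tilde\mu$. If $\alpha=\tilde\alpha$ and $\beta=\tilde\beta$, then (3) gives $\nu=\tilde\nu$, a contradiction. After exchanging coordinates if necessary, $\{\alpha\ne\tilde\alpha\}$ is therefore nonempty.

**Restriction to a rectangle.** Let $I$ and $J$ be any components of $\{\alpha\ne\tilde\alpha\}$ and $\{\beta\ne\tilde\beta\}$ with $\mu(I\times J)>0$. We have $\alpha=\tilde\alpha$ at the endpoints of $I$, and $\beta=\tilde\beta$ at the endpoints of $J$.

Apply Lemma 2 at these endpoints and subtract. The margins of $\mu_w(\cdot\,|I\times J)$ are then proportional to $dF_w$ on $I$ and to $dG_w$ on $J$. Its copula is therefore obtained by conditioning $C_w$ on $F_w(I)\times G_w(J)$ and rescaling that rectangle affinely to the unit square. The second tilt gives the same rectangle. The two conditional distributions thus have the same copula, and

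$$\mu_w(I\times J)=\tilde\mu_w(I\times J)=(1+w\theta)\,\mu(I\times J)$$

for a constant $\theta$.

Put $w^*=w/(1+w\theta)$. Relative to $\mu(\cdot\,|I\times J)$, which has uniform margins, the two conditional distributions have densities $1+w^*(r-\theta)$ and $1+w^*(\tilde r-\theta)$. After rescaling $I\times J$ to the unit square, they define two tilts with equal copulas for all $w^*$ near zero. For $w\neq0$, their marginal cdfs differ at every interior point. Lemma 3 gives two conclusions:

- $\mu_w$ is a product measure on $I\times J$ for all $w$ near zero. Since this property is a polynomial identity in $w$, it holds for all admissible $w$.
- Either $\alpha$ is affine on $I$ or $\beta$ is affine on $J$.

**Assembling a strip.** Fix a component $I$. Suppose first that $\beta$ is affine on every component $J$ with $\mu(I\times J)>0$. This includes the case in which there are none. Then, for every component $J=(b_0,b_1)$,

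$$\mu_w(da,db)=\frac{\lambda(b_1)-\lambda(b_0)}{b_1-b_0}\,dF_w(a)\,db\quad\text{on }I\times J,$$

where both sides are zero if $\mu(I\times J)=0$. So (5) holds for every $b\in[0,1]$, with $\lambda$ interpolated linearly across each $J$. Comparing coefficients in $w$ shows that $I\times[0,1]$ is idle.

Otherwise, $\beta$ fails to be affine on some component $J$. Then $\alpha$ is affine on every component $I'$ with $\mu(I'\times J)>0$. The same argument with the coordinates exchanged shows that $[0,1]\times J$ is idle.

**Converse.** Suppose $I\times[0,1]$ is idle. Let $\chi$ be a nonzero continuous function supported in $I$ with $\int\chi=0$. Set $\tilde\mu=\mu$ and $d\tilde\nu=d\nu+\chi(a)\,d\mu$.

The measures $\mu_w$ and $\tilde\mu_w$ agree off the strip. Also $G_w=\tilde G_w$ everywhere, and $F_w=\tilde F_w$ off $I$. On the strip, the two measures are $dF_w\otimes\lambda$ and $d\tilde F_w\otimes\lambda$. Their respective rank transformations send both to the product of Lebesgue measure on $F_w(I)$ and the image of $\lambda$ under $G_w$. Hence $C_w=\tilde C_w$ for all $w$ near zero, although $\nu\ne\tilde\nu$. □

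### Proof of Theorem 1

I use the following fact. If $g$ is nondecreasing and both $A$ and $g(A)$ have continuous cdfs, then $F_{g(A)}(g(A))=F_A(A)$ almost surely. Indeed, the left side is at least the right side, and both are uniform. In particular, $C_s^\omega$ is also the copula of $(U_s,V_s)$ under $P_1^\omega$.

**(c) implies (d).** Apply $F^{-1}_{\Delta Y_{0t}|D=1}$ and $F^{-1}_{Y_{t-1}|D=1}$ to the last two coordinates.

**(d) implies (a).** The equality in distribution survives reweighting by $\omega(X)$. By the fact above, $S$ and $T$ leave ranks unchanged under $P_1^\omega$.

**(a) implies (c).** Taking $\omega=1$ shows that $(U_t,V_t)$ and $(U_{t-1},V_{t-1})$ have a common distribution $\mu$. By ID.2, the distribution of $Z_{t-1}$ is absolutely continuous with respect to the product of its margins, so $\mu$ is absolutely continuous. For $h\in\mathcal B$, define

$$\nu_s^h(\cdot)=E_1\big[(h(X)-E_1h(X))\,\mathbb 1\{(U_s,V_s)\in\cdot\}\big].$$

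Apply (a) to $\omega=1+w(h-E_1h(X))$ for small $w$. By Theorem 2, either $\nu_t^h=\nu_{t-1}^h$ or $(\mu,\nu_{t-1}^h)$ has an idle strip. Such a strip can be narrowed to one with rational endpoints.

Let $\mathcal H_0=\{h\in\mathcal B:\nu_t^h=\nu_{t-1}^h\}$. For each nonempty open interval $I\subset(0,1)$ with rational endpoints, let $\mathcal H_I$ consist of those $h$ for which

$$E_1[h(X)\mathbb 1\{U_{t-1}\in A,V_{t-1}\in B\}]=E_1[h(X)\mathbb 1\{U_{t-1}\in A\}]\;P_1(V_{t-1}\in B\,|\,U_{t-1}\in I)$$

for all Borel sets $A\subset I$ and $B$. Define $\mathcal H_I'$ by exchanging the coordinates.

These are countably many closed linear subspaces, and by the preceding dichotomy they cover the Banach space $\mathcal B$. By the Baire category theorem, one of them has nonempty interior and so equals $\mathcal B$. Assumption ID.3 says that no $\mathcal H_I$ or $\mathcal H_I'$ does. Hence $\mathcal H_0=\mathcal B$. Together with the common distribution $\mu$, this is (c).

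**The remaining claims.** Clearly (a) implies (b). Suppose (a) fails at $h\in\mathcal W$. Then, for some $j$ and $k$, the copulas $C_t^h$ and $C_{t-1}^h$ give different values to the moment $u^jv^k$. Put $d=j+k+1$. Using independent copies indexed by $i=0,\dots,j+k$, define for $\omega\in\mathcal B$

$$\Psi_s(\omega)=E_1\Big[\prod_{i=0}^{j+k}\omega(X_i)\prod_{i=1}^{j}\mathbb 1\{U_{s,i}\le U_{s,0}\}\prod_{i=j+1}^{j+k}\mathbb 1\{V_{s,i}\le V_{s,0}\}\Big].$$

For $\omega\in\mathcal W$, this equals $(E_1\omega(X))^d\int u^jv^k\,dC_s^\omega$. Thus $\Psi=\Psi_t-\Psi_{t-1}$ vanishes at every stable weight. The function $w\mapsto\Psi(\omega+wh)$ is a polynomial of degree $d$ with leading coefficient $\Psi(h)\ne0$, so it has at most $d$ zeros.

The stable set therefore has empty interior, and (b) fails. It is closed in $\mathcal W$ because it is the common zero set of the continuous functions $\Psi$ over all $j$ and $k$. □

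### Proof of Corollary 1

Let $S^\omega$ and $T^\omega$ be the maps calculated under $P_1^\omega$ with $\sigma=1$, and put $(A,B)=(S^\omega(\Delta Y_{t-1}),T^\omega(Y_{t-2}))$. This pair has the margins of $Z_t$ and the copula $C_{t-1}^\omega$. In the model indexed by $\sigma$, formula (1) says that $\sigma A+B$ and $\sigma\Delta Y_{0t}+Y_{t-1}$ have the same distribution. This is true when $\omega$ is stable.

If $\omega$ is not stable, then $(A,B)$ and $Z_t$ have different distributions. Both have moment generating functions that are finite near the origin, so they differ in a mixed moment of some total degree $n$. The difference between the $n$th moments of the two sums is then a nonzero polynomial in $\sigma$. Away from its finitely many zeros, the two quantile functions differ at some point, and hence on an interval by left continuity. Theorem 1 completes the proof. □

### Proof of Corollary 2

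(i) Given $X=x$ and $D=1$, the distribution of $Z_t$ is a translate of that of $Z_{t-1}$, so conditional copula stability holds. If the two differences are constant, then the translation does not depend on $x$, and (c) follows.

Conversely, (c) implies (d). So for almost every $x$, the variables $T(Y_{t-2})$ and $Y_{t-2}+g_{t-1}(x)-g_{t-2}(x)$ have the same conditional distribution. Two nondecreasing functions of a continuously distributed variable that have the same distribution are almost surely equal. Since the conditional density is positive,

$$T(y)-y=g_{t-1}(x)-g_{t-2}(x)$$

for Lebesgue-almost every $y$. The left side does not involve $x$, so the right side is constant. The same argument applied to $S$ shows that $g_t-2g_{t-1}+g_{t-2}$ is constant.

(ii) One of $V_t$ and $V_{t-1}$ equals $f(X)$ for some function $f$. Under (c) the other does too, so $V_t=V_{t-1}$ almost surely. This is impossible, because the copula of $(Y_{t-1},Y_{t-2})$ is absolutely continuous by ID.2. □

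### Proof of Proposition 1

Let $N(y)=E[D(1-\pi(X))\mathbb 1\{\Delta Y_{0t}\le y\}]$. By ID.1, suppressing arguments,

$$N_t(y)-N(y)=E\big[(1-p)\pi H+(p-\pi)\tilde H-p(1-\pi)H\big]=E\big[(p-\pi)(\tilde H-H)\big]\tag{9}$$

for every $y$. Let $u=F_{\Delta Y_{t-1}|D=1}(\delta)$. Up to $P_1$-null sets,

$$\{\Delta Y_{t-1}\le\delta\}=\{U_{t-1}\le u\},\qquad\{\Delta Y_{0t}\le S(\delta)\}=\{U_t\le u\}.$$

Rank stability therefore gives $N_{t-1}(\delta)=N(S(\delta))$. □

### Proof of Theorem 3

Condition on the sample used to fit the nuisance functions, and define $N$, $N_t$, and $N_{t-1}$ with $\pi=\hat\pi$ and $\tilde H=\hat H$.

For i.i.d. pairs $(W_i,R_i)$ with $|W_i|\le1$, the maximal inequality for VC classes (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1) gives

$$E\sup_y\Big|n^{-1}\sum_iW_i\mathbb 1\{R_i\le y\}-E[W\mathbb 1\{R\le y\}]\Big|\le Kn^{-1/2}$$

with a universal constant $K$. Since $\hat H(y|x)=\int_0^1\mathbb 1\{\hat H^{-1}(u|x)\le y\}\,du$, the same bound holds for the term containing $\hat H$. By (9),

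$$e_n:=n^{-1/2}+\sup|\hat N_t-N|+\sup|\hat N_{t-1}-N_{t-1}|=O_p(n^{-1/2}+r_n).$$

The function $N$ is nondecreasing. By NP.2, its slope is at least $c=\epsilon^2P(D=1,X\in\mathcal X_0)$ on the treated support $[y_0,y_1]$ of $\Delta Y_{0t}$. Suppose that $S(\delta)$ is at distance at least $2e_n/c$ from both endpoints. Since $N_{t-1}(\delta)=N(S(\delta))$, the difference $\hat N_t(y)-\hat N_{t-1}(\delta)$ is negative for all $y\le S(\delta)-2e_n/c$ and positive at $y=S(\delta)+2e_n/c$. Hence

$$|\hat S(\delta)-S(\delta)|\le2e_n/c.$$

By the upper bound on the density and the uniform root-$n$ convergence of empirical cdfs, the fraction of treated observations too close to an endpoint is $O_p(n^{-1/2}+r_n)$. The same convergence and the lower bound on the density of $Y_{t-1}$ give $\max_{i:D_i=1}|\hat T(Y_{it-2})-T(Y_{it-2})|=O_p(n^{-1/2})$.

By (d), the values $\tilde Y_i=S(\Delta Y_{it-1})+T(Y_{it-2})$ for treated units form a random sample from $F_{Y_{0t}|D=1}$. Except for a fraction $f_n$, the imputed values lie within $a_n$ of the $\tilde Y_i$, where both $f_n$ and $a_n$ are $O_p(n^{-1/2}+r_n)$. If $\tilde q$ is the sample quantile function of the $\tilde Y_i$, the imputed $\tau$-quantile lies between

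$$\tilde q(\tau-f_n)-a_n\qquad\text{and}\qquad\tilde q(\tau+f_n)+a_n .$$

By NP.1, both are within $O_p(n^{-1/2}+r_n)$ of $F^{-1}_{Y_{0t}|D=1}(\tau)$. The sample quantile of the treated outcomes has error $O_p(n^{-1/2})$. □

### Proof of Theorem 4

In every model in $\mathcal M$, the treated distribution of $(\Delta Y_{0t},Y_{t-1})$ is a coupling of $F$ and $G$, and the quantile of $Y_{1t}$ is fixed by $Q_1$. The midpoint of the resulting interval for $QTT(\tau)$ gives the upper bound.

For the lower bound, fix a coupling $\gamma$ of $F$ and $G$ and a number $\epsilon>0$. Let $I_i=[i\epsilon,(i+1)\epsilon)$. For each $(i,j)$ with $\gamma(I_i\times I_j)>0$, define a unit of *type* $(i,j)$ as follows.

- If it is a control, its observed outcomes are drawn from $Q_0(\cdot\,|\Delta Y_t\in I_i)$.
- If it is treated, its observed outcomes are drawn from $Q_1(\cdot\,|Y_{t-1}\in I_j)$. Its counterfactual change has distribution $F(\cdot\,|I_i)$, and is joined to $Y_{t-1}$ by the copula that $Z_{t-1}$ has under $Q_1(\cdot\,|Y_{t-1}\in I_j)$.

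Choose a function $\zeta$ on $[0,1)$ that takes the value $(i,j)$ on a set of length $\gamma(I_i\times I_j)$. For an integer $k$ and shifts $\vartheta_0,\dots,\vartheta_{k-1}\in[0,1)$, give covariate value $x$ the type

$$\zeta\big((kx+\vartheta_{\lfloor kx\rfloor})\bmod1\big).$$

For every choice of shifts, ID.1 and conditional copula stability hold, and the pooled distributions are $Q_0$ and $Q_1$. The model therefore belongs to $\mathcal M$.

The treated distribution of $Z_t$ does not depend on $k$ or the shifts, and it gives each square $I_i\times I_j$ the same mass as $\gamma$. The two distributions can be coupled so that they fall in the same square. The $\tau$-quantiles of their sums thus differ by at most $2\epsilon$.

Now draw the shifts independently and uniformly. Let $\mathcal E$ be the event that the $n$ sampled values of $\lfloor kX\rfloor$ are distinct, which has probability at least $1-n^2/k$. On $\mathcal E$, the sampled types are i.i.d. and independent of the covariates and treatments. After averaging over the shifts, the distribution of the data therefore agrees on $\mathcal E$ with a distribution $R$ that does not depend on $\gamma$. Under $R$, the covariate is independent of everything else, and each unit's outcomes are drawn from $Q_D$.

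Carry out this construction for two couplings, giving values $\theta_1$ and $\theta_2$ of $QTT(\tau)$. For any estimator, the two average risks sum to at least

$$\int_{\mathcal E}\big(|\hat\theta-\theta_1|+|\hat\theta-\theta_2|\big)\,dR\ \ge\ |\theta_1-\theta_2|\,(1-n^2/k).$$

The maximum risk is at least half of this. Let $k\to\infty$ and then $\epsilon\to0$. Choosing couplings whose quantiles approach $\underline q(\tau)$ and $\overline q(\tau)$ gives the result. □
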